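# A pointwise margin for every Glivenko–Cantelli class

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a voting rule whose probability of error, at almost every query point, decays exponentially in the number of training points. The exponent depends on the query and plays the role of a margin. The rule has no parameters. It succeeds on every realizable distribution whenever the concept class is universal Glivenko–Cantelli. This covers all VC classes, including those whose risk cannot decay faster than $1/n$.

We also prove the converse, so that pointwise margins exist if and only if uniform convergence holds. The same condition decides whether predictions can withstand the deletion of a constant fraction of the training set. For noisy labels, we give upper and lower bounds on the best margin, distribution by distribution and point by point, and we characterize the classes for which it is always positive. Finally, margins for halfspaces admit a distribution-free bound, while those for a certain class of mistake bound three do not.

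## 1 Introduction

We study the following classification rule. Given $n$ training points and a query $x$, list all labelings of these $n+1$ points that a concept class $H$ can produce. A labeling with $k$ training errors receives weight $2^{-k-1}/\binom nk$. The prediction at $x$ is the weighted majority.

The rule answers a question raised by the work of Balsubramani, Dasgupta, Freund and Moran [BDFM19]. They proposed that a margin should be a *function* on the instance space, controlling the error at each query separately. Their adaptive nearest neighbor rule (AKNN) comes with such a function $a(x)$. Run with confidence parameter $\delta$, it returns the Bayes label $g^*(x)$ with probability at least $1-\delta$ once
$$n\ \ge\ \frac{C}{a(x)}\max\Big(\log\frac1{a(x)},\ \log\frac1\delta\Big).$$
On the real line, $a(x)>0$ at almost every point where the Bayes label is unique.

This resembles the bound
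$$\Pr\big(g_n(x)\ne g^*(x)\big)\ \le\ e^{-n\,m(x)}\quad\text{for all large }n,\qquad m(x)>0. \tag{1}$$
But to obtain (1), one must set $\delta$ using the unknown $a(x)$. A single schedule $\delta_n=e^{-\alpha_n n}$ gives error $e^{-\alpha_n n}$, for any prescribed $\alpha_n\to0$. The eventual rate is then dictated by the user, and is the same at every query. We ask when one rule can achieve (1) at almost every point, for every distribution compatible with $H$.

Without noise, this is possible **exactly when $H$ is a universal Glivenko–Cantelli class** (Theorem 3). Thus the equivalence between learning and uniform convergence, familiar from PAC theory, reappears for distribution-dependent rates once the error is measured point by point. With noise, a stronger condition is needed (Theorem 5). The two conditions exclude two combinatorial structures, *cubes* and *trees*, and together they classify all concept classes.

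| $H$ contains | noiseless labels | noisy labels | examples |
|---|---|---|---|
| no tree | exponential | exponential | thresholds; any class on a countable domain |
| a tree but no cube | exponential | only $e^{-o(n)}$ | intervals; halfplanes |
| a cube | only $e^{-o(n)}$ | only $e^{-o(n)}$ | planar convex sets; all Borel sets |

The rates $e^{-o(n)}$ are attained by AKNN after a Borel embedding of the domain in the line. The last row shows that no universally consistent rule can improve them to (1), even on noiseless data.

### 1.1 Relation to other work on rates of convergence

Distribution-dependent rates for the *risk* are well understood. In the realizable case they are exponential, $1/n$, or arbitrarily slow [BHM+21]. In the agnostic case there are four rates, among them both $e^{-n}$ and $e^{-o(n)}$ [HM26]. Pointwise rates behave differently. Thresholds have risk rate $1/n$, and finite subsets of $\mathbb N$ have arbitrarily slow rates, yet both are in our first row.

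Guarantees at individual queries arise in selective classification [EW10, WE15]. They apply at points where all near-optimal concepts agree. For a class as simple as intervals there may be no such points, and this is the main difficulty in the noiseless case. Freund, Mansour and Schapire [FMS04] prove pointwise concentration for an exponentially weighted vote, but around a population vote that need not have the Bayes sign. The optimal error under targeted poisoning is known when the learner is tuned to the attacker's budget [HKM+22]. In mean estimation, the need to supply $\delta$ in advance was studied in [DLLO16].

Several of our tools come from earlier work. Choosing the label that leaves the richer version space is an idea of Hanneke [Han12], who used shattering probabilities for active learning; see also [GHMS23]. The argument of Lemma 2 is related to Talagrand's witnesses of irregularity [Tal87]. The equivalence between the universal Glivenko–Cantelli property and the absence of cubes is van Handel's [vH13]. The change of measure in Lemma 10 is Bahadur's [Bah60]. The cones in Appendix B.1 follow the sampling method for hyperplane arrangements [Cla87, Mei93], and the algebra in Appendix B.2 is a finite version of one used by Milnor [Mil54].

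**Organization.** Sections 2 and 3 give the definitions and the rule. Section 4 states a finite-sample bound, and Section 5 the main equivalence. Section 6 treats noise and Section 7 distribution-free bounds. Most proofs are in the appendices.

## 2 Setup

Let $\mathcal X$ be a Polish space. The training points $(x_i,y_i)$ are i.i.d. from a distribution $P$ on $\mathcal X\times\{\pm1\}$, with marginal $\mu$ and bias $\eta(x)=\mathbb E(Y\mid X=x)$. Write $g^*=\operatorname{sign}\eta$, with $\operatorname{sign}0=+1$. Let $R$, $R_n$ and $R^*$ denote risk, empirical risk and Bayes risk. A *rule* is a sequence of Borel maps taking a training set and a query $x$ to a label $g_n(x)$. It is *consistent* for $P$ if $\mathbb E R(g_n)\to R^*$.

Let $H$ be a nonempty countable class of Borel classifiers. We call $P$ *realizable* if $\inf_{h\in H}R(h)=0$, and *well-specified* if $\inf_{h\in H}R(h)=R^*$. As in [BHM+21], the infimum need not be attained. Our lower bounds use this convention, and it makes countability a mild requirement. For example, rational halfspaces account for all halfspaces, rational convex polygons for all Borel convex sets in the plane, and a countable generating algebra for all Borel sets.

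The **margin** of a rule at $x$ under $P$ is
$$\operatorname{mar}(x)=\liminf_{n\to\infty}\ \frac1n\ln\frac1{\Pr(g_n(x)\ne g^*(x))}.$$
It is positive exactly when (1) holds. Statements about the margin "almost everywhere" refer to $\mu$-almost every $x$ with $\eta(x)\neq0$. A rule with positive margin almost everywhere is consistent, by dominated convergence.

A margin can also be understood as a distance from error. We call a rule **$\alpha$-stable at $x$**, on a given training set, if it predicts $g^*(x)$ from every subsequence of at least $(1-\alpha)n$ training points.

The class $H$ is **universal Glivenko–Cantelli** if, for every $\mu$,
$$\sup_{h\in H}\Big|\frac1n\sum_{i=1}^n h(x_i)-\int h\,d\mu\Big|\to0\quad\text{almost surely.}$$
Finally, let $\Omega=\{0,1\}^{\mathbb N}$, with the fair-coin measure $\lambda$.

- $H$ **contains a cube** if there are $h_1,h_2,\ldots\in H$ such that every infinite sign sequence equals $(h_1(x),h_2(x),\ldots)$ for some $x$.
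- $H$ **contains a tree** if there are a sign $s$, concepts $h_u\in H$ indexed by nonempty finite binary strings, and points $x_\omega$ indexed by $\Omega$, such that $h_u(x_\omega)=s$ exactly when $u$ is a prefix of $\omega$.

A class that contains a cube also contains a tree, and has infinite VC dimension.

## 3 The relabeling vote

Put $w_k=2^{-k-1}$ for $k\geq 0$, so that $\sum_k w_k=\sum_k kw_k=1$.

> **Given:** a class $H$ and a training set $(x_1,y_1),\ldots,(x_n,y_n)$.
>
> **To predict at $x$:**
> - Say that $J\subseteq[n]$ *supports* the label $y$ if some $h\in H$ has $h(x)=y$ and $\{i:h(x_i)\ne y_i\}=J$.
> - For each label compute
> $$W_y=\sum_{J\text{ supporting }y} w_{|J|}\binom n{|J|}^{-1}.$$
> - Return $\operatorname{sign}(W_{+1}-W_{-1})$.

*Figure 1: The relabeling vote. We make no claim about computational efficiency.*

For an example, let $H$ be the rational intervals, let $\mu$ be uniform on $[0,1]$, and let all labels be $-1$. The data never rule out $+1$ at the query, since a tiny interval fits around it. The two labels are distinguished by the sets $J$ of size one. All $n$ of them support $-1$, whereas only the two neighbors of $x$ support $+1$. We will see that uniform convergence always forces such an imbalance, at some size of $J$.

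## 4 Advantage and pointwise rates

Fix a realizable $P$. The *cost* of a finite tuple of points is the least risk needed to misclassify all of them:
$$c(z_1,\ldots,z_k)=\inf\{R(h):h\in H,\ h(z_i)\ne g^*(z_i)\text{ for all }i\}.$$
Here $\inf\emptyset=\infty$. The empty tuple has cost zero, and adding a point cannot lower the cost.

Let $Z$ be a tuple of i.i.d. draws from $\mu$ whose length is $k$ with probability $w_k$. Define
$$\Delta_r(x)=\Pr(c(Z)=0)-\Pr(c(Z,x)\le r),\qquad \operatorname{adv}(x)=\sup\{r>0:\Delta_r(x)\ge r\},$$
with $\sup\emptyset=0$. Borrowing the term from [BDFM19], we call $\operatorname{adv}(x)\in[0,1]$ the *advantage* of $x$.

### 4.1 A finite-sample bound

**Theorem 1 (Pointwise rate).** *Let $H$ be arbitrary and $P$ realizable. For almost every $x$, every $0<r<\operatorname{adv}(x)$ and every $n>(4/r)\log_2(4/r)$, the relabeling vote is $(r/8)$-stable at $x$, except with probability at most*
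$$e^{-nr^2/32}+\Pr\Big(\sup_{h\in H}\big(R(h)-R_n(h)\big)>r/2\Big).$$

If $H$ has VC dimension $d$, the standard uniform deviation bound shows that the prediction is correct with probability at least $1-\delta$ once
$$n\ \ge\ C\,\frac{d+\log(2/\delta)}{\operatorname{adv}(x)^2}.$$
The same classifier satisfies this for every $\delta$.

### 4.2 A comparison with version space arguments

If $c(x)>0$, then every sufficiently accurate concept is correct at $x$. These are the points covered by the usual arguments, and for them $\operatorname{adv}(x)\ge\min(c(x),1/2)$.

In the interval example, $c(x)=0$ everywhere. However, $\Pr(c(Z)=0)=3/4$ and $\Pr(c(Z,x)\le r)\le 1/2+r$. Every point therefore has advantage at least $1/8$.

## 5 Margins and uniform convergence

Theorem 1 uses one side of uniform convergence: concepts with small empirical risk have small risk. The other side makes the advantage positive.

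**Lemma 2.** *If $P$ is realizable and $\sup_{h\in H}(R_n(h)-R(h))\to0$ in probability, then $\operatorname{adv}(x)>0$ for almost every $x$.*

*Proof.* As $r\downarrow0$, the quantity $\Delta_r(x)$ increases to $\Pr\big(c(Z)=0<c(Z,x)\big)$. Let $D=\{x:\operatorname{adv}(x)=0\}$. For $x\in D$ this limit is zero. Hence for every $k\ge0$, almost every $k$-tuple of cost zero still has cost zero when $x$ is appended.

Starting from the empty tuple, induction and Fubini's theorem show that almost every tuple in $D^k$ has cost zero. So, almost surely, there are concepts of arbitrarily small risk that misclassify all training points in $D$. Thus $\sup_h(R_n(h)-R(h))$ is at least the fraction of training points in $D$. This fraction tends to $\mu(D)$, which must therefore be zero. ∎

The following is our main result.

**Theorem 3 (Existence of margins).** *The following are equivalent.*

*(a) Some rule has positive margin almost everywhere, for every realizable $P$.*

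*(b) For some rule, for every realizable $P$ and almost every $x$, there is an $\alpha>0$ such that the rule is $\alpha$-stable at $x$ with probability tending to one.*

*(c) $H$ is universal Glivenko–Cantelli.*

*(d) $H$ contains no cube.*

*When these hold, the relabeling vote satisfies (a) and (b), with $\operatorname{mar}(x)\ge\operatorname{adv}(x)^2/32$ almost everywhere. When they fail, every rule that is consistent for all realizable distributions has margin zero almost everywhere under one of them.*

For a universal Glivenko–Cantelli class, slow convergence of the risk is thus caused by an arbitrarily small part of the space. The set $\{\operatorname{adv}>r\}$ has mass tending to one as $r\downarrow 0$, and the expected error of the vote on it decays exponentially.

## 6 Noisy labels

For a well-specified $P$, define the *evidence* at $x$ by
$$\operatorname{ev}(x)=\inf\Big\{\int_{\{h\ne g^*\}}\eta^2\,d\mu\ :\ h\in H,\ h(x)\ne g^*(x)\Big\}.$$
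For a region of mass $p$ on which $|\eta|=\gamma$, the integral is $p\gamma^2$, the expression on which [BDFM19] base their bounds.

**Theorem 4 (Optimal margin under noise).**

*(a) There is a rule such that, for every well-specified $P$ and every $x$ with $\eta(x)\ne0$,*
$$\operatorname{mar}(x)\ge \operatorname{ev}(x)/11 .$$

*(b) Take any rule that is consistent for all well-specified distributions, and any well-specified $P$ with $|\eta|<1$. For almost every $x$ with $\operatorname{ev}(x)<\infty$,*
$$\operatorname{mar}(x)\le \ln\frac1{1-\operatorname{ev}(x)} .$$

The bounds agree up to an absolute constant wherever $\operatorname{ev}(x)\le1/2$. Part (b) holds at each fixed distribution, even for a consistent rule designed with that distribution in mind.

The assumption $|\eta|<1$ cannot be dropped. The interval example has zero evidence and a margin bounded below. If its labels are flipped with any probability in $(0,1/2)$, however small, the margin of every rule in (b) drops to zero.

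**Theorem 5 (Existence of margins under noise).** *Some rule has positive margin almost everywhere, for every well-specified $P$, if and only if $H$ contains no tree.*

## 7 Distribution-free bounds on the margin

Returning to the realizable case, we ask whether the margin can be bounded below at most points, independently of $P$. For a given rule, let
$$\phi(a)=\sup_{P\text{ realizable}}\mu\{x:\operatorname{mar}(x)\le a\}.$$

**Theorem 6 (Halfspaces).** *If $H$ consists of halfspaces $\{x:\langle w,x\rangle\ge0\}$ in $\mathbb R^d$, then some rule has $\phi(a)\le C_d\,a^{1/(d^2+3)}$ for all $a>0$.*

No geometric separation between the labels is assumed. Affine halfspaces are included by appending a constant coordinate.

One might expect such a bound for every VC class. Indeed, if $\epsilon$ and $\delta$ are supplied, one can take a majority of $O(\log(1/\delta))$ one-inclusion predictors [HLW94], each trained on $O(\mathrm{VC}(H)/\epsilon)$ points. By the inequalities of Markov and Hoeffding, this errs with probability at most $\delta$ outside a set of mass $\epsilon$. But a single rule cannot serve all $\epsilon$ and $\delta$.

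**Theorem 7 (No PAC bound for margins).** *There is a class on a countable domain that can be learned online with at most three mistakes, and so has VC dimension at most three, for which every rule has $\lim_{a\downarrow0}\phi(a)>0$.*

We leave open the characterization of the classes that admit $\phi(a)\to0$.

## A Proofs of the characterizations

### A.1 Deviation bounds and measurable selection

We use the following special case of the main theorem of [vH13], where a cube is called a Boolean $\sigma$-independent sequence.

**Lemma 8 ([vH13]).** *For a countable class $H$ of Borel classifiers on a Polish space, the following are equivalent:*

1. *$H$ is universal Glivenko–Cantelli.*
2. *$H$ contains no cube.*
3. *For every $\mu$ and $t>0$ there are finitely many pairs of measurable functions $l\le u$, with $\int(u-l)\,d\mu\le t$, such that each $h\in H$ satisfies $l\le h\le u$ for one of the pairs.*

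**Lemma 9.** *If $H$ is universal Glivenko–Cantelli, then for every $P$ and $t>0$ there is a constant $C$ such that*
$$\Pr\Big(\sup_{h\in H}|R_n(h)-R(h)|>t\Big)\le Ce^{-nt^2/2}\quad\text{for all }n.$$

*Proof.* Clip the pairs of Lemma 8 to $[-1,1]$. The loss $(1-yh(x))/2$ lies between the minimum and the maximum of $(1-yl(x))/2$ and $(1-yu(x))/2$. These two bounds take values in $[0,1]$, and their means differ by at most $t/2$. Apply Hoeffding's inequality, with deviation $t/2$, to each of the finitely many bounds. ∎

**Lemma 10.** *Let $g^*$ be the Bayes classifier of $P$. Suppose that, when trained on samples from $Q$, a rule predicts $-g^*(x)$ at $x$ with probability at least $1/2$ for infinitely many $n$. Then its margin at $x$ under $P$ is at most $K=\mathrm{KL}(Q\|P)$.*

*Proof.* Assume $K<\infty$ and fix $\epsilon>0$. By the law of large numbers, the event $dQ^n/dP^n\le e^{n(K+\epsilon)}$ has $Q^n$-probability at least $3/4$ for large $n$. Infinitely often, its intersection with the error event has $Q^n$-probability at least $1/4$, and hence $P^n$-probability at least $e^{-n(K+\epsilon)}/4$. ∎

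We also need a *selection fact*. Suppose $h_1,h_2,\ldots\in H$ and Borel functions $f_1,f_2,\ldots$ on $\Omega$ are such that, for every $\omega$, some $x$ has $h_i(x)=f_i(\omega)$ for all $i$. Then there is a Borel map $\iota:\Omega\to\mathcal X$ with $h_i\circ\iota=f_i$ for all $i$, $\lambda$-almost everywhere. Indeed, the admissible pairs $(\omega,x)$ form a Borel set. This set has a universally measurable selector by the Jankov–von Neumann theorem [Kec95, Theorem 18.1], and the selector agrees almost everywhere with a Borel map.

### A.2 Proof of Theorem 1

For $J\subseteq[n]$, let $x_J$ be the corresponding tuple of training points.

**Support for the correct label.** Draw the query $x$ from $\mu$, independently of the sample. Fix $J$ and condition on $x_J$. If $c(x_J)=0$, there are concepts $h_j$ that misclassify all of $x_J$ and have $R(h_j)\to0$. The probability that $h_j$ misclassifies $x$ or a training point outside $J$ is at most $(n+1)R(h_j)$. So, almost surely, some $h_j$ does neither.

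By Fubini's theorem, for almost every $x$ the following holds almost surely for all $n$: every $J$ with $c(x_J)=0$ supports $g^*(x)$. The same witness shows that $J$ supports $g^*(x)$ in any subsample containing $J$.

Fix such an $x$ and $0<r<\operatorname{adv}(x)$. Since $\Delta_r(x)$ is nonincreasing in $r$, we have $\Delta_r(x)\ge r$. Put
$$k_0=\lfloor rn/4\rfloor,\qquad \tau=\sum_{k>k_0}w_k\le2^{-rn/4}<r/4 .$$

**Support for the wrong label.** Assume that $R(h)\le R_n(h)+r/2$ for all $h\in H$. Take any $T\subseteq[n]$ with $|T|\ge(1-r/8)n$; note that $|T|\geq k_0$. Suppose $J\subseteq T$ has size at most $k_0$ and supports $-g^*(x)$ in the subsample $T$. Its witness $h$ has $R_n(h)\le r/4+r/8$, and so $R(h)\le r$. Therefore $c(x_J,x)\le r$.

**Comparing the two.** Define
$$\psi(z)=\mathbf 1\{c(z)=0\}-\mathbf 1\{c(z,x)\le r\},\qquad U(T)=\sum_{k=0}^{k_0}w_k\binom{|T|}k^{-1}\sum_{J\subseteq T,\,|J|=k}\psi(x_J).$$
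By the preceding steps, the vote on the subsample $T$ satisfies
$$W_{g^*(x)}-W_{-g^*(x)}\ \ge\ U(T)-\tau .$$

A uniform $k$-subset of $[n]$ lies in $T$ with probability at least $1-kr/8$. Given this, it is a uniform $k$-subset of $T$. Since $|\psi|\le1$ and $\sum_k kw_k=1$, it follows that $U(T)\ge U([n])-r/4$.

Next, $\mathbb E\,U([n])\ge\Delta_r(x)-\tau\ge r-\tau$. Changing one training point changes $U([n])$ by at most $\sum_kw_k\,2k/n\le2/n$. By McDiarmid's inequality, $U([n])\ge r-\tau-r/4$, except with probability $e^{-nr^2/32}$.

On these events, simultaneously for all $T$,
$$W_{g^*(x)}-W_{-g^*(x)}\ \ge\ r/2-2\tau\ >\ 0. \qquad ∎$$

### A.3 Proof of Theorem 3

Conditions (c) and (d) are equivalent by Lemma 8. Under (c), Lemmas 2 and 9 show that the advantage is positive almost everywhere. The failure probability in Theorem 1 is then at most $e^{-nr^2/32}+Ce^{-nr^2/8}$. This gives (a), (b) and the stated bound on the margin.

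A rule satisfying (a) or (b) is consistent for all realizable distributions. So it remains to show that, if $H$ contains a cube, any such consistent rule violates both (a) and (b) at almost every point of some realizable $P$.

**Reduction to $\Omega$.** Let $\mathcal C$ be the countable set of classifiers on $\Omega$ that depend on finitely many coordinates. Index the concepts of the cube by $\mathcal C$. The selection fact gives $\iota$ with $h_f\circ\iota=f$ almost everywhere, for each $f\in\mathcal C$.

Every Borel classifier $f$ on $\Omega$ is a limit in measure of members of $\mathcal C$. Hence the law of $(\iota(\omega),f(\omega))$ is realizable whenever $\omega$ has a density with respect to $\lambda$. Composing the rule with $\iota$, we may assume that $\mathcal X=\Omega$ and that the rule is consistent for all such distributions. Write $P_f$ for the one with marginal $\lambda$ and labels $f$.

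**Construction of the target.** The idea is to scatter a few exceptional points so finely that, after a small deletion, they appear to fill a neighborhood of the query.

Start with $f_0\equiv1$ and $n_0=1$. At stage $j\geq1$, choose $\beta=\beta_j=2^{-b}$, with $b$ an integer, such that $n_{j-1}\beta_j\le2^{-j}$. Partition $\Omega$ into cylinders according to the first $b$ coordinates, and let $I(x)$ be the cylinder containing $x$.

For each cylinder $I$, define a distribution $Q_I$. Its labels are those of $f_{j-1}$, flipped on $I$. Its marginal density is $\beta/\zeta$ on $I$ and $(1-\beta)/\zeta$ off $I$, where
$$\zeta=\beta^2+(1-\beta)^2\ge\max(1/2,\ 1-2\beta).$$
The rule is consistent for each of the finitely many $Q_I$. So there is $n_j>n_{j-1}$ with
$$\int Q_{I(x)}^{\,n_j}\big(g_{n_j}(x)=f_{j-1}(x)\big)\,d\lambda(x)<2^{-j}. \tag{2}$$

For $t\ge b$, let $N_t$ be the set on which coordinates $t+1,\ldots,t+b$ all equal one. It has mass $\beta$. Let $F_t\in\mathcal C$ be $f_{j-1}$ flipped on $N_t$, and let
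$$A_{I,t}=(I\cap N_t)\cup(I^c\cap N_t^c).$$
This set has mass $\zeta$, and on it $F_t$ agrees with the labels of $Q_I$.

The conditional expectation of $\mathbf 1_{A_{I,t}}/\zeta$, given the first $t$ coordinates, is the marginal density of $Q_I$. Consequently, for every Borel event $E$,
$$P_{F_t}(\,\cdot\mid A_{I,t})^{n_j}(E)\ \longrightarrow\ Q_I^{\,n_j}(E)\qquad(t\to\infty).$$
To see this, note that both samples are labeled by the same fixed function, so $E$ can be viewed as a subset of $\Omega^{n_j}$. If it depends on finitely many coordinates, the two sides are equal for large $t$. The general case follows by approximation in $\lambda^{n_j}$-measure, since all the densities are at most $2^{n_j}$.

By dominated convergence, we can choose $t$ so that (2) still holds with $P_{F_t}(\cdot\mid A_{I(x),t})$ in place of $Q_{I(x)}$. Set $f_j=F_t$ and $A_j(x)=A_{I(x),t}$.

**The limit.** Since $\sum_j\beta_j<\infty$, the sequence $f_j(x)$ is eventually constant for almost every $x$. Call its limit $f$. Then
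$$n_j\,\lambda(f\ne f_j)\le\sum_{i>j}n_j\beta_i\le2^{-j}.$$
So $f$ and $f_j$ agree on a sample of size $n_j$ from $\lambda(\cdot\mid A_j(x))$, except with probability $2^{1-j}$. Also, the integrals in the modified form of (2) are summable, so their integrands tend to zero almost everywhere. Thus, for almost every $x$,
$$P_f(\,\cdot\mid A_j(x))^{n_j}\big(g_{n_j}(x)\ne f(x)\big)\ \longrightarrow\ 1. \tag{3}$$

A sample of size $n_j$ from $P_f$ lies entirely in $A_j(x)$ with probability at least $(1-2\beta_j)^{n_j}=e^{-o(n_j)}$. Together with (3), this gives $\operatorname{mar}(x)=0$.

For stability, fix $\alpha\in(0,1)$ and draw $\lfloor(1+\alpha)n_j\rfloor$ points from $P_f$. By Markov's inequality, at least $n_j$ of them lie in $A_j(x)$ with probability tending to one. Keep the first $n_j$ of these. This deletes at most an $\alpha$ fraction of the sample, and leaves a sample distributed as in (3). So the probability of $\alpha$-stability tends to zero along these sample sizes. ∎

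### A.4 Proof of Theorem 4

**(a)** Let $\mathcal B$ consist of the simple functions, with rational values in $[0,1]$, over a countable algebra generating the Borel sets. Enumerate $H\times\mathcal B$. The rule finds the pair $(h,b)$, among the first $n$, that minimizes $\sum_i(y_i-h(x_i)b(x_i))^2$. It predicts with $h$.

Fix $\epsilon>0$. We have $\big\|h|\eta|-\eta\big\|_{L^1(\mu)}=2(R(h)-R^*)$, and $\mathcal B$ approximates $|\eta|$ in $L^1(\mu)$. So there is a pair $(h_0,b_0)$ for which $u_0=h_0b_0-\eta$ has $\|u_0\|_1\le\epsilon$.

For any pair $(h,b)$, put $u=hb-\eta$ and $\xi=Y-\eta(X)$. The difference between the squared losses of the two pairs is
$$D=u^2-u_0^2-2\xi(u-u_0).$$
Using Hoeffding's lemma, and then $|u|,|u_0|\le2$,
$$\mathbb E\big(e^{-D/4}\mid X\big)\le e^{-(u^2-u_0^2)/4+(u-u_0)^2/8}\le e^{-u^2/8}\,e^{5|u_0|/4}\le1-\frac{u^2}{11}+6|u_0| .$$
So the probability that $(h,b)$ fits the sample at least as well as $(h_0,b_0)$ is at most $\exp\big(-n(\|u\|_2^2/11-6\epsilon)\big)$.

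On $\{h\ne g^*\}$ we have $|u|\ge|\eta|$. Hence $h(x)\ne g^*(x)$ implies $\|u\|_2^2\ge\operatorname{ev}(x)$. Once $(h_0,b_0)$ is among the first $n$ pairs, the error probability at $x$ is at most $n\exp\big(-n(\operatorname{ev}(x)/11-6\epsilon)\big)$. Let $\epsilon\downarrow0$.

**(b)** Fix $h\in H$ and let $A=\{h\ne g^*,\ \eta\ne0\}$. Put $\rho=\sqrt{1-\eta^2}$ on $A$ and $\rho=1$ elsewhere. Then $\rho>0$, and
$$\zeta:=\int\rho\,d\mu\ \ge\ 1-\int_A\eta^2\,d\mu .$$
For $0<\epsilon\le1/2$, let $Q_\epsilon$ have marginal $\rho\mu/\zeta$, with bias $\epsilon h$ on $A$ and $\eta$ off $A$. Then $h$ is Bayes-optimal for $Q_\epsilon$, so $Q_\epsilon$ is well-specified. Moreover,
$$\ln\frac{dQ_\epsilon}{dP}(x,y)=\ln\frac1\zeta+\mathbf 1_A(x)\Big(\ln\big(1+\epsilon yh(x)\big)-y\operatorname{artanh}\eta(x)\Big).$$
The function $\sqrt{1-\eta^2}\,\operatorname{artanh}|\eta|$ is bounded. Hence $\mathrm{KL}(Q_\epsilon\|P)\to\ln(1/\zeta)$ as $\epsilon\downarrow0$.

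Consistency for $Q_\epsilon$ gives $\int_AQ_\epsilon^n(g_n(x)\ne h(x))\,\rho(x)\,d\mu(x)\to0$. By Fatou's lemma, the hypothesis of Lemma 10 holds at almost every $x\in A$. Letting $\epsilon\downarrow0$ along a sequence, we obtain
$$\operatorname{mar}(x)\le-\ln\Big(1-\int_A\eta^2d\mu\Big)\quad\text{for almost every }x\in A.$$
Now take the infimum over the countably many $h$. ∎

### A.5 Proof of Theorem 5

Suppose $H$ contains a tree. By the selection fact, we may take $\omega\mapsto x_\omega$ to be Borel, with its defining property holding almost everywhere. Let $\mu$ be the image of $\lambda$, and let $\eta\equiv-s/2$. Then $\mu(h_u\ne g^*)=2^{-|u|}$, so $P$ is well-specified. Almost every point is misclassified by $h_u$ for arbitrarily long $u$, and so has zero evidence. A rule with positive margins for all well-specified distributions would be consistent for them, contradicting Theorem 4(b).

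For the converse, by Theorem 4(a) it suffices to build a tree from any well-specified $P$ with $\mu\{\eta\ne0,\ \operatorname{ev}=0\}>0$. Choose a sign $s$ for which $D=\{s\eta<0,\ \operatorname{ev}=0\}$ has positive mass. Let $\nu=\eta^2\mu$ and $E_h=D\cap\{h=s\}$. For each $\epsilon>0$, the countably many sets $E_h$ with $\nu(E_h)<\epsilon$ cover $D$. So every subset of $D$ of positive measure meets one of them in positive measure.

We construct compact sets $K_u\subseteq D$ of positive measure, level by level, starting from any such $K_\emptyset$. For each string $u$ of the next level, initialize $A_u$ to be the compact set of its parent. Process these strings one at a time. For $u$, choose $h_u$ with
$$\nu(A_u\cap E_{h_u})>0\qquad\text{and}\qquad \nu(E_{h_u})<\min_{|v|=|u|}\nu(A_v).$$
Replace $A_u$ by $A_u\cap E_{h_u}$, and remove $E_{h_u}$ from every other $A_v$ of this level. All the sets keep positive measure. At the end of the level, choose compact $K_u\subseteq A_u$ of positive measure.

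For each $\omega$, pick $x_\omega$ in the intersection of the nested compact sets indexed by its prefixes. Then $h_u(x_\omega)=s$ exactly when $u$ is a prefix of $\omega$. ∎

## B Proofs of the distribution-free results

### B.1 Proof of Theorem 6

**Specialists.** Consider a block of $m$ points $x_1,\ldots,x_m$. For each set of at most $d-1$ of them, compute a basis of its orthogonal complement by a fixed Gram–Schmidt procedure. Call these basis vectors and their negatives *generators*.

Each choice of at most $d$ generators $v_i$ defines a cone $\sigma=\{\sum_it_iv_i:t_i>0\}$; the empty choice gives $\{0\}$. The *specialist* of $\sigma$ predicts $y$ at $x$ if the halfspaces of all $w\in\sigma$ give $x$ the label $y$. Otherwise it abstains. A block has at most $M_m=(4m)^{d^2}$ specialists, each determined by at most $d^2$ of its points.

*Claim: every $w\in\mathbb R^d$ lies in one of these cones whose specialist abstains on no point of the block.*

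Let $\Gamma$ be the set of $v$ such that each $\langle v,x_i\rangle$ is zero or has the strict sign of $\langle w,x_i\rangle$. In particular, it must be zero if $\langle w,x_i\rangle=0$. This is a polyhedral cone containing $w$, with lineality space $L=\{x_1,\ldots,x_m\}^\perp$. It is positively spanned by a basis of $L$, the negatives of that basis, and one vector of $F\setminus L$ for each face $F$ of dimension $\dim L+1$.

All these vectors can be taken to be generators. This is clear for $L$. The span of such a face $F$ is the orthogonal complement of at most $d-1$ block points, and $F$ is one of the two halves of it bounded by $L$. So some basis vector of this span, or its negative, lies in $F\setminus L$.

By Carathéodory's theorem, $w$ is a strictly positive combination of at most $d$ generators in $\Gamma$. Every strictly positive combination of them has the same sign as $w$ on each $x_i$. This proves the claim.

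**The rule.** For $m=1,2,\ldots,n$, form $\lfloor n/m\rfloor$ disjoint blocks of $m$ training points. A block *endorses* $y$ if one of its specialists predicts $y$ at the query and makes no mistake on the entire training set. At the first $m$ for which some label is endorsed by more than half of the blocks, return such a label. If there is no such $m$, return $+1$.

**Good queries.** Since $P$ is realizable, there are vectors $w^{(j)}$ whose halfspaces converge to $g^*$ pointwise on a set $\mathcal X_0$ of full measure. Call a specialist *sound* if its cone contains $w^{(j)}$ for infinitely many $j$. A sound specialist makes no mistake on $\mathcal X_0$. By the claim and the pigeonhole principle, each block has a sound specialist that abstains on none of the block's points.

Let $u_m(x)$ be the probability that all sound specialists of a random block of size $m>d^2$ abstain at $x$. The probability that some specialist abstains on mass more than $\epsilon$, but on no point of its block, is at most $M_me^{-\epsilon(m-d^2)}$. Integrating over $\epsilon$ gives
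$$\int u_m\,d\mu\le\epsilon_m:=\frac{1+\ln M_m}{m-d^2}.$$

Fix $a>0$, and call a specialist *accurate* if its mistakes have mass at most $a$. Let $v_l(x)$ be the probability that a random block of size $l$ has an accurate specialist that is wrong at $x$. Then $\int v_l\,d\mu\le M_la$.

Call $x\in\mathcal X_0$ *good* if $u_m(x)\le1/4$ and $v_l(x)\le1/4$ for all $l\le m$. By Markov's inequality, the remaining points have mass at most $4\epsilon_m+4mM_ma$.

Up to a null event, an error at a good point requires one of the following:

1. At least half of the blocks of size $m$ have no sound specialist that predicts at $x$.
2. For some $l\le m$, more than half of the blocks of size $l$ have an accurate specialist that is wrong at $x$.
3. An inaccurate specialist from a block of size at most $m$ makes no mistake on the training set.

By Hoeffding's inequality and a union bound, the total probability is at most
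$$(m+1)\,e^{-\lfloor n/m\rfloor/8}+mnM_m\,e^{-a(n-m)}.$$
Thus good points have margin at least $\min(a,1/(8m))$.

Take $m=\lfloor a^{-1/(d^2+2)}\rfloor$. For small $a$, this margin is $a$, and the exceptional mass is $O_d\big(a^{1/(d^2+2)}\log(1/a)\big)$. Replacing $a$ by $2a$ and enlarging $C_d$ gives the theorem. ∎

### B.2 Proof of Theorem 7

**The class.** Fix $N\ge2$ and a prime $p$. Consider polynomials over $\mathbb F_p$ in noncommuting letters $t_1,\ldots,t_N$, in which every word with a repeated letter is set to zero. Those with constant term 1 form a finite group $G$. Let $\pi_i$ be the homomorphism that sets $t_i=0$, and let $K_i=\pi_i(G)$. Put $e_i(a)=1+at_i$, so that $e_i(a)e_i(b)=e_i(a+b)$.

The points of *type $i$* are the pairs $z_i(w)=(i,wK_i)$, for $w\in G$. A *line* is a set
$$L_i(w)=\{z_i(we_i(a)):a\in\mathbb F_p\},$$
which has $p$ points. There are two kinds of concepts:

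- For each line $L$, the concept $h_L$ is positive exactly on $L$.
- For each $w\in G$, the concept $h_w$ is positive exactly on $\bigcup_i\big(L_i(w)\setminus\{z_i(w)\}\big)$.

Take the disjoint union of these domains over all $(N,p)$, with each concept negative outside its own part.

**The mistake bound.** Take $w,w'\in G$ and put $u=w^{-1}w'$. If $z_i(we_i(a))=z_i(w'e_i(a'))$, then $e_i(-a)\,u\,e_i(a')\in K_i$. Therefore
$$u=e_i(a)\,\pi_i(u)\,e_i(-a'). \tag{4}$$

*(i) If $L_i(w)$ and $L_i(w')$ share two points, then $u\in e_i(\mathbb F_p)$, and the lines coincide.*

Apply (4) to both points, with parameters $(a,a')$ and $(b,b')$, where $a\ne b$. Subtracting gives $(a-b)\,t_i\pi_i(u)=(a'-b')\,\pi_i(u)t_i$. Words of length at least two begin with $t_i$ on the left, but not on the right. So $\pi_i(u)=1$, and (4) gives the assertion.

*(ii) If $h_w$ and $h_{w'}$ share positive points of types $i\ne j$, then $u=e_i(a)e_j(b-b')e_i(-a')$ for some $a,a',b,b'$ with $ab=a'b'\ne0$.*

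Here (4) holds for $i$ and for $j$, with nonzero parameters $(a,a')$ and $(b,b')$. Put $v=\pi_i\pi_j(u)$. Applying $\pi_i$ to the second identity and $\pi_j$ to the first, and substituting back,
$$u=e_i(a)e_j(b)\,v\,e_j(-b')e_i(-a')=e_j(b)e_i(a)\,v\,e_i(-a')e_j(-b').$$
Comparing the terms that contain both $t_i$ and $t_j$ gives
$$ab\,(t_it_j-t_jt_i)\,v=a'b'\,v\,(t_it_j-t_jt_i).$$
Words of length at least three begin with $t_i$ or $t_j$ only on the left. So $v=1$, and then $ab=a'b'$.

*(iii) Three positive points, not all of one type, determine the concept.*

Only concepts of the form $h_w$ are candidates; suppose $h_w$ and $h_{w'}$ both fit. If the three types are distinct, (ii) shows that every letter of $u$ belongs to all three pairs of types, so $u=1$. If the types are $i,i,j$, then $u$ does not involve $t_j$, by (i). In (ii) this forces $b=b'$, then $a=a'$, and again $u=1$.

An online learner can now predict $-1$ on new points until it has seen two positive points. If their types differ, it continues in this way, and a third mistake identifies the concept by (iii).

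If both have type $i$, they lie on a unique line $L$, and the learner predicts with $h_L$. A third mistake off $L$ is a positive point of another type, and (iii) applies. A third mistake on $L$ shows that the concept is some $h_w$ with $L_i(w)=L$, and reveals $z_i(w)$. This determines $w$ by (i). So three mistakes suffice.

**No rule has $\phi(a)\to0$.** Suppose some rule does. Given $N$, choose $p$ so large that $N\phi(1/p)\le1/2$. For $w\in G$ and $i\in[N]$, define three distributions.

- $P_w$ is labeled by $h_w$. It puts mass $1/(N+1)$ on each $z_j(w)$, and spreads the rest uniformly over the $N(p-1)$ positive points.
- $Q_{w,i}$ is labeled by $h_{L_i(w)}$. It puts mass $1/N$ on each $z_j(w)$ with $j\ne i$, and spreads the rest uniformly over $L_i(w)$.
- $M_{w,i}$ is $Q_{w,i}$ conditioned on avoiding $z_i(w)$.

The conditioning event has probability $\zeta=1-1/(Np)$, so
$$\mathrm{KL}(M_{w,i}\|Q_{w,i})=\ln(1/\zeta)\le\min(1/p,\,1/N).$$
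The labels of $M_{w,i}$ also agree with $h_w$. Its density with respect to $P_w$ is at most $(N+1)/(N\zeta)$ on negative points. On positive points it is at most $N$ times this, and these have $M_{w,i}$-mass at most $1/N$. Hence
$$\mathrm{KL}(M_{w,i}\|P_w)\le\kappa_N:=\frac{2+\ln N}{N}.$$

The query $z_i(w)$ is negative under $P_w$ and positive under $Q_{w,i}$. When trained on $M_{w,i}$, the rule gives it one of the two labels with probability at least $1/2$ for infinitely many $n$. By Lemma 10, either

1. its margin at $z_i(w)$ under $P_w$ is at most $\kappa_N$, or
2. its margin at $z_i(w)$ under $Q_{w,i}$ is at most $1/p$.

Let $w$ range over a left coset of $e_i(\mathbb F_p)$. Since $e_i(\mathbb F_p)\subseteq K_j$ for $j\ne i$, the distribution $Q_{w,i}$ does not change. Meanwhile $z_i(w)$ runs through the $p$ points of the line, each of mass $1/(Np)$. So the second alternative holds for at most a fraction $N\phi(1/p)\le1/2$ of the coset.

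The first alternative therefore holds for at least half of all pairs $(w,i)$. For some $w$, it holds for at least $N/2$ values of $i$, which gives
$$\phi(\kappa_N)\ \ge\ \frac{N}{2(N+1)}\ \ge\ \frac13 .$$
Since $\kappa_N\to0$ as $N\to\infty$, this is a contradiction. ∎
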